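# How Many Pilots Is a Payload Symbol Worth? Scaling Laws for Joint Channel-and-Data Estimation in Quantized Massive MIMO with Gaussian Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A massive multiple-input multiple-output (MIMO) receiver with low-precision analog-to-digital converters (ADCs) can estimate its channel from the unknown payload as well as from the pilots. This paper determines how much the payload contributes. We consider i.i.d. Rayleigh fading, Gaussian pilots and data, and uniform quantizers whose range covers a fixed interval. We work in the large-system limit, with at least as many antennas as users, a signal-to-noise ratio (SNR) of at least 0 dB, and at least a universal constant number of pilots per user. In this setting, we find the Bayes-optimal channel mean square error (MSE) up to constant factors that do not depend on any system parameter. With $K$ users, $N$ antennas, $T_{\sf t}$ pilots, and $T_{\sf d}$ data symbols, the noiseless MSE has the same order as that of a pilot-only receiver with $T_{\sf t}+\min\{T_{\sf d},\sqrt{NT_{\sf d}},NT_{\sf t}/K\}$ pilots. We also determine the order of the data MSE when $N/K$ exceeds a universal constant. The proofs do not use the replica method.

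## I. Introduction

Low-precision ADCs reduce the cost of a large antenna array, but they make its channel harder to learn. Wen *et al.* [1] proposed to compensate by Bayes-optimal joint channel-and-data (JCD) estimation. Their replica analysis gives a simple rule for the pilot-only receiver: at high SNR, the channel MSE falls by 6 dB for each doubling of the training length, and by about 6 dB for each extra ADC bit. They then argued that JCD estimation increases the *effective* training length. This raises a quantitative question. By how much does it increase, and does the 6 dB rule apply to the payload?

The pilot-only problem is well understood. For real Gaussian designs, its replica formula was proved in [2]. Noiseless one-bit measurements give an MSE that decays as the inverse square of the sample size [3], and the effect of small noise was studied, up to logarithmic factors, in [4], [5]. These results require known regressors.

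For unknown data and an unquantized receiver, Jagannatham and Rao [6] estimated the channel up to a unitary matrix from the payload and spent the pilots on that matrix. When the first stage is perfect, their Cramér–Rao bound improves by a factor of $2N/K$. For quantized data, the closest guarantees we know are those of Dirksen, Li, and Maly [7], who estimate the signal subspace from dithered samples in a more general model. At step size $\Delta$ and noise variance $\sigma^2$, their bound on the squared operator-norm error specializes to order $(\sigma^2+\Delta^2)K/T_{\sf d}$. This is the rate obtained by treating quantization as additive noise. Finally, Maillard *et al.* [8] found that the Gaussian ansatz behind replica formulas such as that of [1] is not exact in general. Those formulas therefore cannot settle the question.

We answer it for Gaussian pilots and data, under the assumptions of Section II and with $T_{\sf t}/K$ above a universal constant. The contributions are as follows.

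- We prove matching upper and lower bounds on the Bayes-optimal channel MSE for $N\ge K$. They contain no logarithmic factors and are uniform in the SNR, the ADC resolution, and the dimension ratios.
- We identify three regimes in the noiseless case. Up to a bounded offset, a doubling of the payload gains first 6 dB, then 3 dB, and finally nothing. In the first two regimes, the MSE is below the additive-noise rate by a factor of order $\min\{N,T_{\sf d}\}/K$.
- For $N/K$ above a universal constant, we determine the order of the data MSE. This gives the block length needed to come within a constant factor of perfect channel knowledge.

*Notations*: We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The pseudoinverse of $A$ is $A^+$, and $P_A$ is the projection onto its column space. Entropy and mutual information, in nats, are $\mathrm{Ent}$ and $I$. The letters $c,C$ denote positive universal constants that may change between occurrences. The terms $o(1)$ and "with high probability" (w.h.p.) refer to $K\to\infty$ with the system parameters fixed. The relation $u\asymp v$ means that $u/v$ lies between two positive universal constants. For an MSE, this applies to both its lower and upper limits.

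## II. System Model

We use the uplink model of [1]. During a block of $T=T_{\sf t}+T_{\sf d}$ symbols, the receiver observes

$$
\widetilde Y=\mathsf Q_c\Big(\frac{1}{\sqrt K}HX+W\Big),\qquad X=[X_{\sf t}\ \ X_{\sf d}]. \tag{1}
$$

The channel $H\in\mathbb C^{N\times K}$, the pilots $X_{\sf t}\in\mathbb C^{K\times T_{\sf t}}$, and the data $X_{\sf d}\in\mathbb C^{K\times T_{\sf d}}$ have independent $\mathcal{CN}(0,1)$ entries. The independent noise $W$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. The receiver knows $X_{\sf t}$.

The map $\mathsf Q_c$ applies a $\mathsf B$-bit quantizer to the real and imaginary part of each entry. Its thresholds are $k\Delta$ for integers $|k|\le 2^{\mathsf B-1}-1$. Throughout, we assume

$$
2^{-\mathsf B}\le\Delta\le1,\qquad 0\le\sigma\le1. \tag{2}
$$

The lower bound on $\Delta$ says that the nominal range of the ADC covers $[-\frac12,\frac12]$. The choices $\Delta=1/2$ and $\Delta=\sqrt{\mathsf B}\,2^{-\mathsf B}$ in [1] satisfy (2) for every $\mathsf B\ge1$.

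The Bayes-optimal JCD estimates $\widehat H$ and $\widehat X_{\sf d}$ are the posterior means given $(\widetilde Y,X_{\sf t})$. Their errors are

$$
\mathsf{mse}(H)=\frac{\mathsf E\|H-\widehat H\|_F^2}{NK},\qquad
\mathsf{mse}(X_{\sf d})=\frac{\mathsf E\|X_{\sf d}-\widehat X_{\sf d}\|_F^2}{KT_{\sf d}}.
$$

We let $K\to\infty$ with $N/K\to\alpha$, $T_{\sf t}/K\to\beta_{\sf t}$, and $T_{\sf d}/K\to\beta_{\sf d}$, and we put $\beta=\beta_{\sf t}+\beta_{\sf d}$.

## III. Performance Analysis

### A. Parameters of Proposition 1

The results are expressed through the function

$$
f(b,s)=\frac{\Delta^2}{b^2}+\frac{s(s+\Delta)}{b},\qquad f(0,s)=\infty. \tag{3}
$$

As Example 1 will show, this is the order of the MSE obtained from $b$ known regressors per unknown at noise level $s$. Three values of $f$ are relevant.

- $f(\beta_{\sf t},\sigma)$ describes the pilots alone.
- $f(\beta_{\sf d},\sigma+\Delta/\alpha)$ describes the payload. Even without noise, the array resolves a data vector only to accuracy about $\Delta/\alpha$. The unresolved part acts as noise *before* the quantizer.
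- $f(\alpha\beta_{\sf t},\sigma)$ describes a unitary rotation of the users. The payload cannot reveal it, so its $K^2$ parameters must be learned from the $NT_{\sf t}$ pilot outputs.

### B. Analytical Results

In both propositions, $\beta_0$ is a sufficiently large universal constant and (2) is assumed.

**Proposition 1.** *For $\alpha\ge1$, $\beta_{\sf t}\ge\beta_0$, and $\beta_{\sf d}\ge0$,*

$$
\mathsf{mse}(H)\asymp\min\Big\{f(\beta_{\sf t},\sigma),\ f\Big(\beta_{\sf d},\sigma+\frac\Delta\alpha\Big)\Big\}+f(\alpha\beta_{\sf t},\sigma). \tag{4}
$$

*The lower bound holds for every $\beta_{\sf t}\ge1$.*

*Proof:* See Appendix A for the lower bound and Appendices B and C for the upper bound. ∎

**Proposition 2.** *For $\alpha\ge\beta_0$, $\beta_{\sf t}\ge\beta_0$, and $\beta_{\sf d}>0$,*

$$
\mathsf{mse}(X_{\sf d})\asymp f\Big(\alpha,\sigma+\frac\Delta\beta\Big). \tag{5}
$$

*Proof:* See Appendices A-B and C-D. ∎

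**Remark 1.** Some lower bound on $\beta_{\sf t}$ is necessary. With $V=2P_{X_{\sf t}}-\mathbf I$, the map $(H,X)\mapsto(HV,VX)$ preserves the prior, the pilots, and the observations. Hence $\widehat H(\mathbf I-P_{X_{\sf t}})=0$. For $\beta_{\sf t}<1$, the limiting MSE is therefore at least $1-\beta_{\sf t}$, however small $\Delta$ and $\sigma$ are.

The following examples are under the hypotheses of Proposition 1.

**Example 1** (Pilot-Only Scheme). For $\beta_{\sf d}=0$, we obtain $\mathsf{mse}(H)\asymp f(\beta_{\sf t},\sigma)$. At $\sigma=0$, this is $\Delta^2/\beta_{\sf t}^2$. Doubling the training and halving the step are each worth 6 dB, up to a bounded offset, in agreement with [1, Prop. 3].

**Example 2** (Noiseless JCD Estimation). At $\sigma=0$, the payload term in (4) has order $\Delta^2(\beta_{\sf d}^{-2}+(\alpha\beta_{\sf d})^{-1})$. Therefore

$$
\mathsf{mse}(H)\asymp\Big(\frac{\Delta K}{T_{\rm eff}}\Big)^2,\qquad
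T_{\rm eff}=T_{\sf t}+\min\Big\{T_{\sf d},\ \sqrt{NT_{\sf d}},\ \frac{NT_{\sf t}}K\Big\}. \tag{6}
$$

For $T_{\sf t}\le N$, the three regimes are as follows.

| Payload length | Order of $\mathsf{mse}(H)/\Delta^2$ | Slope per doubling of $T_{\sf d}$ |
|---|---|---|
| $T_{\sf t}\le T_{\sf d}\le N$ | $K^2/T_{\sf d}^2$ | 6 dB |
| $N\le T_{\sf d}\le N\beta_{\sf t}^2$ | $K^2/(NT_{\sf d})$ | 3 dB |
| $T_{\sf d}\ge N\beta_{\sf t}^2$ | $K^4/(NT_{\sf t})^2$ | 0 dB |

**Example 3** (Moderate SNR). If $\sigma\ge\Delta/\alpha$, then (4) reduces to $\mathsf{mse}(H)\asymp f(\min\{\beta,\alpha\beta_{\sf t}\},\sigma)$. A payload symbol is then worth a constant fraction of a pilot until the block length reaches $NT_{\sf t}/K$.

## IV. Discussions

### A. Relation to the Replica Prediction

For Gaussian data, the fixed-point equations in [1, Prop. 1] read

$$
\tilde q_H=\beta_{\sf t}\chi_{\sf t}+\beta_{\sf d}q_{X_{\sf d}}\chi_{\sf d},\qquad \tilde q_{X_{\sf d}}=\alpha q_H\chi_{\sf d},
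$$

with $q=\tilde q/(1+\tilde q)$ for both variables. The predicted channel MSE is $1/(1+\tilde q_H)$. Heuristically, these equations suggest the first term of (4). They do not contain the second.

Indeed, $\chi_{\sf t}$ and $\chi_{\sf d}$ are averaged Fisher informations of the quantizer. Retaining only the sign of its output and applying the Cauchy–Schwarz inequality bounds both below by $2/(\pi(1+\sigma^2))$. For $\alpha,\beta_{\sf t}\ge1$, it follows in turn that $q_H\ge c$, $q_{X_{\sf d}}\ge c$, and $\tilde q_H\ge c\beta_{\sf d}$. Every solution thus predicts a vanishing MSE as $\beta_{\sf d}\to\infty$, whereas the true MSE stays above $cf(\alpha\beta_{\sf t},\sigma)$. This is consistent with the findings of [8]. The argument concerns Gaussian data only and does not apply to the QPSK results of [1].

### B. Cost of an Unknown Channel

With a known channel, the transpose of Example 1 gives a data MSE of order $f(\alpha,\sigma)$. Under the hypotheses of Proposition 2, we obtain

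$$
\frac{\mathsf{mse}(X_{\sf d})\text{ with JCD estimation}}{\mathsf{mse}(X_{\sf d})\text{ with known }H}\asymp1+\frac{\min\{\alpha,\Delta/\sigma\}}{\beta}. \tag{7}
$$

The numerical results in [1] show a larger gap for one-bit receivers than for unquantized ones. Equation (7) identifies the scale of this effect. When $\sigma\le\Delta/\alpha$, a bounded gap requires a block length of the order of the number of antennas.

## V. Conclusion

For Gaussian signaling, and under the hypotheses of Propositions 1 and 2, we determined the Bayes-optimal channel and data MSEs up to universal constants. The results give the following guidelines.

- Until the rotation ambiguity dominates, a payload symbol acts as a pilot received at noise level $\sigma+\Delta K/N$.
- No amount of payload multiplies the effective training length by more than order $N/K$, and this order is attained.
- A data MSE within a constant factor of the known-channel MSE requires a block length of order $\min\{N,K\Delta/\sigma\}$, and this length suffices.

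Our constants are not optimized, and the upper bounds do not cover the setting $\beta_{\sf t}=1$ simulated in [1]. The estimators in the proofs use posterior sampling and nonconvex minimization, so we make no claim about their complexity. Sharp constants and discrete constellations are left open.

## Appendix A: Proof of the Lower Bounds

We reveal the channel up to a perturbation of size $\tau$ and bound the information that the outputs carry about this perturbation.

### A. A Scalar Bound

For independent $\theta,\xi\sim\mathcal{CN}(0,1)$ and $0\le v\le1$, define

$$
\Psi(v)=\mathrm{Ent}\big(\mathsf Q_c(\sqrt{1-v}\,\theta+\sqrt{v+\sigma^2}\,\xi)\mid\theta\big),\qquad
g(\tau,s)=\frac{\tau^2}{(\tau+s)(s+\Delta)}.
$$

If $\tau^2=f(b,s)$, then $\tau\ge\Delta/b$, so $(\tau+s)(s+\Delta)\ge b\tau^2$. Since $g$ increases with $\tau$,

$$
\tau^2\le f(b,s)\quad\Longrightarrow\quad b\,g(\tau,s)\le1. \tag{8}
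$$

We will also use the following elementary fact. The distance from a real Gaussian variable of variance at least $1/4$ to $\Delta\mathbb Z$, or to $\sqrt2\Delta\mathbb Z$, has density at most $C/\Delta$.

**Lemma 1.** *If $0\le v\le v'\le\min\{1,v+\tau^2\}$, then $\Psi(v')-\Psi(v)\le Cg(\tau,\sqrt{v+\sigma^2})$.*

*Proof:* Rescale the real and imaginary parts by $\sqrt2$, and let $\theta,\xi$ now be real standard Gaussians. Let $p_k(z,u)$ be the probability that $z+\sqrt u\,\xi$ falls in bin $k$. Put

$$
\psi=-\sum_kp_k\log p_k,\qquad F=\sum_k\frac{(\partial_zp_k)^2}{p_k}.
$$

The heat equation gives $2\partial_u\psi-\partial_z^2\psi=F$. Gaussian integration by parts then gives the standard identity (cf. [2])

$$
\Psi'(v)=\mathsf EF(\sqrt{1-v}\,\theta,u),\qquad u=v+\sigma^2,\quad 0<v<1.
$$

The function $\Psi$ is continuous at the endpoints by dominated convergence.

We have $uF=\mathsf E(\mathsf E[\xi\mid\text{bin}])^2\le1$. Suppose that $z$ is at distance $r\sqrt u$ from $\sqrt2\Delta\mathbb Z$, with $r\ge1$. The bin containing $z$ contributes at most $(\mathsf E|\xi|1_{|\xi|\ge r})^2/\Pr(|\xi|<1)$ to $uF$. The other bins contribute at most $\mathsf E\xi^21_{|\xi|\ge r}$. Thus $uF\le Ce^{-r^2/4}$ for all $r\ge0$.

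For $v\le1/2$, the density bound above yields

$$
\Psi'(v)\le\frac Cu\min\Big\{1,\frac{\sqrt u}\Delta\Big\}\le\frac{C}{\sqrt u(\sqrt u+\Delta)}.
$$

For $v>1/2$, the same bound follows from $F\le1/u$. With $s^2=v+\sigma^2$, integration over $u\in[s^2,s^2+\tau^2]$ gives at most $C(\sqrt{s^2+\tau^2}-s)/(s+\Delta)\le Cg(\tau,s)$. ∎

### B. Perturbing One Row

Let $\tau^2$ be $1/27$ times the minimum in (4). Write the first row of $H$ as $h=\sqrt{1-\tau^2}\,h_0+\tau h_1$, with independent standard Gaussian $h_0,h_1$. Let $\mathcal G$ consist of $h_0$, the pilots, and all other rows of $H$, $W$, and $\widetilde Y$.

Given $\mathcal G$, the data columns are independent. Each column $x$ has the standard Gaussian law $\gamma$ conditioned on a known convex polyhedron $\mathcal C$, and $(x,\mathcal C)$ is independent of $(h_0,h_1)$. Define

$$
\hat x=\mathsf E[x\mid\mathcal C],\qquad\tilde x=x-\hat x,\qquad m=\mathsf E[|\tilde x|^2\mid\mathcal C]/K.
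$$

*Step 1: $m\ge c\Delta^2/\alpha^2$ w.h.p.* Condition on $x$, with $K/2\le|x|^2\le2K$. Let $\ell_i$ be the $2(N-1)$ real linear forms that give the signal parts of the other antennas. Let $\delta_i$ be the distance from the corresponding quantizer input to $\Delta\mathbb Z$. The $\delta_i$ are i.i.d. with density at most $C/\Delta$.

The cell $\mathcal C$ contains $x+\mathcal S$, where $\mathcal S=\{z:|\ell_i(z)|<\delta_i\text{ for all }i\}$. W.h.p., every $\ell_i$ has variance at most one under $\gamma$. Put $r=\Delta/\alpha\le1$. Symmetry of $\mathcal S$, scaling, and Šidák's inequality [9] give

$$
\gamma(\mathcal C)\ge e^{-|x|^2}\gamma(\mathcal S)\ge e^{-2K}r^{2K}\gamma(\mathcal S/r)\ge e^{-2K}r^{2K}\prod_i\Pr\nolimits_\xi(|\xi|\le\delta_i/r),
$$

where $\xi\sim\mathcal N(0,1)$. The negative logarithm of each factor has mean at most $Cr/\Delta=C/\alpha$ and bounded variance. Hence $\gamma(\mathcal C)\ge(cr)^{2K}$ w.h.p.

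The conditional density of $x$ is at most $\pi^{-K}/\gamma(\mathcal C)$, and its differential entropy is at most $K\log(\pi em)$. Thus $m\ge e^{-1}\gamma(\mathcal C)^{1/K}\ge cr^2$.

*Step 2: Gaussian predictive laws.* By [10], $\gamma$ conditioned on a convex set satisfies $\mathrm{Var}\,\psi\le\frac12\mathsf E|\nabla\psi|^2$ for smooth $\psi$. In particular, $m\le1$. If $\tilde x'$ is a conditionally independent copy of $\tilde x$, then, given $\mathcal C$,

$$
\mathrm{Var}(|\tilde x|^2)\le2K,\qquad\mathsf E(\mathrm{Re}\,\tilde x^H\tilde x')^2\le K/2.
$$

We apply the random-projection argument of [11]. Let $\chi(\omega)$ be the characteristic function of $h\tilde x/\sqrt K$ given $(h,\mathcal C)$. Averaging over $h$ gives

$$
\begin{aligned}
\mathsf E[\chi(\omega)\mid\mathcal C]&=\mathsf E[e^{-|\omega|^2|\tilde x|^2/4K}\mid\mathcal C]=e^{-m|\omega|^2/4}+o(1),\\
\mathsf E[|\chi(\omega)|^2\mid\mathcal C]&=\mathsf E[e^{-|\omega|^2|\tilde x-\tilde x'|^2/4K}\mid\mathcal C]=e^{-m|\omega|^2/2}+o(1).
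\end{aligned}
$$

The conditional law of $h\tilde x/\sqrt K$ therefore approaches $\mathcal{CN}(0,m)$ weakly, in probability. By Step 1, this Gaussian is nondegenerate, so the approximation is uniform over rectangles. The same holds with $h_0$ in place of $h$. Also, $|x|^2/K\to1$ and $|\hat x|^2/K+m\to1$ in probability.

The output $y$ of the first antenna has a finite alphabet. Its entropy is a bounded continuous function of the bin probabilities, so

$$
\mathrm{Ent}(y\mid\mathcal G,h_1)=\mathsf E\Psi(m)+o(1),\qquad
\mathrm{Ent}(y\mid\mathcal G)=\mathsf E\Psi(m+\tau^2(1-m))+o(1).
$$

For a pilot column, these formulas hold directly with $m=0$.

*Step 3: The MSE.* The outputs of the first antenna are independent given $(\mathcal G,h_1)$. Subadditivity of entropy, Lemma 1, Step 1, and (8) give

$$
\frac1KI(h_1;\widetilde Y\mid\mathcal G)\le C\beta_{\sf t}g(\tau,\sigma)+C\beta_{\sf d}g(\tau,\sigma+\Delta/\alpha)+o(1)\le C.
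$$

The vector $h_1$ is independent of $\mathcal G$. The Gaussian rate–distortion bound yields $\mathsf{mse}(H)\ge\tau^2e^{-C}$, which is the first term of (4).

For Proposition 2, transpose (1). The matrix $X^T$ then plays the role of the channel, and $H^T$ plays that of a payload without pilots. Revealing all other rows of $X^T$ already reveals $X_{\sf t}$. The same argument, with $\tau^2=f(\alpha,\sigma+\Delta/\beta)/27$, proves the lower bound in (5).

### C. Perturbing by a Rotation

Adding antennas cannot increase the MSE of a row, and $f(2\beta_{\sf t},\sigma)\ge f(\alpha\beta_{\sf t},\sigma)/4$. We may therefore assume $\alpha\ge2$. Set $\tau^2=f(\alpha\beta_{\sf t},\sigma)/27\le1/9$.

Let $A$ be an independent $K\times K$ matrix from the Gaussian unitary ensemble with $\mathsf E|A_{ij}|^2=1/K$. If $\|A\|\le3$, define the unitary matrix

$$
V=\sqrt{\mathbf I-\tau^2A^2}+\mathsf j\tau A.
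$$

On the exponentially unlikely complement, set $V=\mathbf I$. By the semicircle law, $\mathrm{tr}\,V/K$ converges to a real number $\rho\in[1-\tau^2,1]$.

Let $\mathcal G$ now consist of $\bar H=HV^H$, $VX_{\sf d}$, the pilots, and the data-phase noise. By unitary invariance, $\mathcal G$ is independent of $A$. It determines all data-phase outputs.

For a row $\bar h$ of $\bar H$ and a pilot $x$, put $z=\bar hVx/\sqrt K$ and $z_0=\bar hx/\sqrt K$. Given $(V,x)$, these variables are jointly circular Gaussian. Their variances tend to one, and their covariance $x^HVx/K$ tends to $\rho$.

For the corresponding output $y$, we have $\mathrm{Ent}(y\mid z)\to\Psi(0)$. Weak lower semicontinuity of mutual information gives $\limsup\mathrm{Ent}(y\mid z_0)\le\Psi(1-\rho^2)$. The pilot outputs are independent given $(\mathcal G,A)$, and $1-\rho^2\le2\tau^2$. Hence

$$
\frac1{K^2}I(A;\widetilde Y\mid\mathcal G)\le\alpha\beta_{\sf t}\big(\Psi(1-\rho^2)-\Psi(0)\big)+o(1)\le C
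$$

by Lemma 1 and (8).

The matrix $A$ has $K^2$ independent real Gaussian coordinates of variance $1/K$. Every estimator based on $(\mathcal G,\widetilde Y)$ thus has $\mathsf E\|A-\hat A\|_F^2\ge cK$. Since $(V-V^H)/2\mathsf j=\tau A$ outside an exponentially unlikely event, the posterior mean $\hat V$ satisfies $\mathsf E\|V-\hat V\|_F^2\ge c\tau^2K-o(K)$.

Finally, $H=\bar HV$, the least singular value of $\bar H$ is at least $c\sqrt N$ w.h.p., and $\|V-\hat V\|_F^2\le4K$. It follows that $\mathsf{mse}(H)\ge c\tau^2-o(1)$. This is the second term of (4). ∎

## Appendix B: Regression with an Estimated Subspace

### A. Reduction to a Real Model

For the upper bounds, we discard the imaginary outputs and keep only the thresholds with $|k\Delta|<1/2$. By (2), their number $L$ lies in $[1/(2\Delta),2/\Delta]$. Put $r_k=\sqrt2k\Delta\in(-1,1)$ and

$$
q(z)=\frac1L\sum_k\mathrm{sign}(z-r_k),\qquad\varphi(z)=\frac1L\sum_k|z-r_k|.
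$$

Then $q=\varphi'$ almost everywhere, $q$ is odd, and $|q(z)-q(z')|\le C(|z-z'|+\Delta)$. For $\xi\sim\mathcal N(0,1)$, the Bussgang gain is

$$
\mu(s)=\frac{\mathsf E[\xi q(s\xi)]}s=\sqrt{\frac2\pi}\,\frac1{Ls}\sum_ke^{-r_k^2/2s^2}.
$$

On $[1/4,4]$, we have $c\le\mu\le C$ and $|\mu'|\le C$. Set $\kappa=\mu(1)/\mu(\sqrt{1+\sigma^2})$, so that $|\kappa-1|\le C\sigma^2$.

Let $n=N$ and $d=2K$. Write $U=\sqrt2[\mathrm{Re}\,H,\ -\mathrm{Im}\,H]$, and from now on let $X$ denote $\sqrt2$ times the stacked real and imaginary parts of the symbols. The receiver can form

$$
Y=\kappa\,q(UX/\sqrt d+\sigma W), \tag{9}
$$

where $U,X,W$ are independent real standard Gaussian matrices. The per-entry MSEs are unchanged by this representation.

In the lemmas below, $U$ is an $n\times d$ matrix with rows $u_i$, and $n/d\to a\ge a_0$. The universal constant $a_0$ will be increased as needed. Doing so does not affect the other constants in these lemmas.

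### B. Curvature of the Loss

We use a multi-threshold version of the ReLU loss in [4], [5]. Its Bregman divergence is

$$
D_U(v',v)=\frac1n\sum_i\big[\varphi(u_i\cdot v')-\varphi(u_i\cdot v)-q(u_i\cdot v)\,u_i\cdot(v'-v)\big].
$$

**Lemma 2.** *Let $U$ be standard Gaussian and fix $v$ with $1/2\le|v|\le2$. For large $d$, the following holds with probability at least $1-e^{-10d}$. We have $D_U(-v,v)\ge c$, and*

$$
D_U(v+h,v)\ge c|h_\perp|^2\quad\text{whenever }|h|\le4\text{ and }|h_\perp|\ge C\Delta/a,
$$

*where $h_\perp$ is the component of $h$ orthogonal to $v$.*

*Proof:* Put $z_i=u_i\cdot v$. The first claim follows from Chernoff's bound and

$$
D_U(-v,v)=\frac2n\sum_iz_iq(z_i)\ge\frac2n\#\{i:|z_i|\ge1\}.
$$

For the second, write $h=tv+h_\perp$, where $|t|\le8$. Let $g_i$ be the projection of $u_i$ onto $v^\perp$, which is independent of $z_i$. Fix the sign of $t$ and a dyadic number $\rho$ with $\rho\le|h_\perp|<2\rho$. The number of such choices is bounded as $d\to\infty$. Define

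$$
\omega_i=\#\{k:\ tr_k\ge0,\ r_k-\rho/90\le z_i<r_k\},
$$

using the thresholds $r_k\ge0$ if $t=0$.

A threshold counted by $\omega_i$ contributes $\frac2{nL}(z_i+u_i\cdot h-r_k)_+$ to $D_U$, and

$$
z_i+u_i\cdot h-r_k=(1+t)(z_i-r_k)+tr_k+g_i\cdot h_\perp\ge g_i\cdot h_\perp-\rho/10.
$$

All other contributions are nonnegative. Therefore

$$
D_U(v+h,v)\ge\frac{2\rho}{nL}\Big(Z-\frac\Omega{10}\Big),\qquad
\Omega=\sum_i\omega_i,\quad Z=\inf_{w\perp v,\,|w|=1}\sum_i\omega_i(g_i\cdot w)_+.
$$

The $\omega_i$ are i.i.d., with $\mathsf E\omega_i\ge cL\rho$ and $\omega_i\le\bar\omega:=1+\rho/\Delta$. Thus $n\mathsf E\omega_i/\bar\omega\ge cn\min\{1,\rho/\Delta\}$. By choosing $a_0$ and the constant $C$ in the statement, we can make this an arbitrarily large multiple of $d$. Chernoff's bound then gives $\Omega\ge n\mathsf E\omega_i/2$ except with probability $e^{-11d}$.

Condition on the $z_i$. Symmetrization and contraction give $\mathsf EZ\ge\Omega/\sqrt{2\pi}-2\sqrt{d\bar\omega\Omega}$. Moreover, $Z$ is $\sqrt{\bar\omega\Omega}$-Lipschitz in $(g_i)$. By Gaussian concentration, $Z\ge\Omega/4$ except with probability $e^{-11d}$. Hence $D_U\ge c\rho^2$, and a union bound finishes the proof. ∎

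We call $U$ *regular* if it has the following properties.

- (R1) $|u_i\cdot u_j/d-1_{i=j}|\le d^{-1/4}$ for all $i,j$.
- (R2) All singular values of $U/\sqrt n$ lie in $[0.9,1.1]$.
- (R3) $\|U^T\Lambda U\|_F\le2d\|\Lambda\|_F$ for every diagonal $\Lambda$ of trace zero.
- (R4) The vectors $v$ with $1/2\le|v|\le2$ for which the conclusion of Lemma 2 fails have $\mathcal N(0,9\mathbf I/d)$-measure at most $e^{-5d}$.

A standard Gaussian matrix is regular w.h.p. Properties (R1) and (R2) are standard, and (R4) follows from Lemma 2 by Fubini's theorem and Markov's inequality.

For (R3), it suffices to bound by $4d^2$ the norm of the Gram matrix

$$
G_{ij}=\langle u_iu_i^T-\mathbf I,\ u_ju_j^T-\mathbf I\rangle=(u_i\cdot u_j)^2-|u_i|^2-|u_j|^2+d.
$$

Its diagonal entries are $(1+o(1))d^2$. We have $\mathsf EG_{12}^4=O(d^4)$. Since $u_iu_i^T-\mathbf I$ has covariance twice the identity on symmetric matrices, $\mathsf EG_{12}G_{23}G_{34}G_{41}=8d(d+1)$. The off-diagonal part $G_0$ thus satisfies $\mathsf E\,\mathrm{tr}\,G_0^4=O(n^3d^4+n^4d^2)=O(d^7)$. Hence $\|G_0\|=o(d^2)$ w.h.p.

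### C. The Nonlinear Residual

In Lemmas 3 and 4, $U$ and $\tilde U$ are fixed regular matrices. Expectations are over independent standard Gaussian vectors $x,w$, and

$$
y=\kappa\,q(Ux/\sqrt d+\sigma w).
$$

**Lemma 3.** *Let $U'=\tilde U\Gamma$, where $\Gamma$ has singular values in $[1/3,3]$. Put $s=\sigma+\|U-U'\|_F/\sqrt{nd}$. Then*

$$
y-q(U'x/\sqrt d)=(\Lambda_1U-\Lambda_2U')x/\sqrt d+\xi,
$$

*where $\|\Lambda_1-\mu(1)\mathbf I\|=o(1)$, $\Lambda_2=\mathrm{diag}\big(\mu(|u_i'|/\sqrt d)\big)$, $\mathsf E\xi x^T=0$, and*

$$
\mathsf E|\tilde U^T\xi|^2\le Cnd\,s(s+\Delta)+o(d^2).
$$

*Proof:* Let $\xi$ be the residual after orthogonal projection onto the linear functions of $x$. This gives the decomposition, with $\Lambda_1=\mathrm{diag}\big(\kappa\mu(\sqrt{|u_i|^2/d+\sigma^2})\big)$. It remains to bound $\sum_{i,j}(\tilde u_i\cdot\tilde u_j)\,\mathsf E\xi_i\xi_j$.

For $i\ne j$, average first over the independent noises. The function $\mathsf E[\xi_i\mid x]$ is the difference of a function of $u_i\cdot x$ and a function of $u_i'\cdot x$. Both have bounded $L^2$ norm and no Hermite components of degree zero or one. The covariance of two such functions is at most $C$ times the squared correlation of their arguments in absolute value. Hence

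$$
\sum_{i\ne j}|\mathsf E\xi_i\xi_j|\le\frac C{d^2}\big(\|UU^T\|_F^2+\|UU'^T\|_F^2+\|U'U'^T\|_F^2\big)=O(d).
$$

By (R1), the off-diagonal terms contribute $O(d^{7/4})$.

For a diagonal term, put $z=u_i\cdot x/\sqrt d+\sigma w_i$ and $z'=u_i'\cdot x/\sqrt d$. Let $\delta_i^2=\mathsf E(z-z')^2=\sigma^2+|u_i-u_i'|^2/d$. Write $z'-z=\theta z+z''$, where $z''$ is independent of $z$, $|\theta|\le C\delta_i$, and $\mathsf Ez''^2\le\delta_i^2$.

If $|\theta|\le1/2$ and $r_k$ lies between $z$ and $z'$, then $|z-r_k|\le2(|\theta|+|z''|)$. This has probability at most $C\delta_i$. For $|\theta|>1/2$, the same probability bound is trivial. Thus $\mathsf E|q(z)-q(z')|\le C\delta_i$. Since

$$
(q(z)-q(z'))^2\le C(z-z')^2+C\Delta|q(z)-q(z')|,
$$

we get $\mathsf E\xi_i^2\le\mathsf E(\kappa q(z)-q(z'))^2\le C\delta_i(\delta_i+\Delta)$. Summing, with $\sum_i\delta_i^2\le ns^2$, proves the lemma. ∎

### D. The Regression Lemma

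Let $\eta_0\le0.1$ be a small universal constant, chosen in the next proof. We call a pair $(U,\tilde U)$ *aligned* if both matrices are regular and at most $o(d)$ singular values of $(\mathbf I-P_{\tilde U})U$ exceed $\eta_0\sqrt n$. Here $o(d)$ stands for a deterministic sequence, and the error terms below are uniform once it is fixed.

**Lemma 4.** *Let $(U,\tilde U)$ be aligned and put $\epsilon=\|(\mathbf I-P_{\tilde U})U\|_F/\sqrt{nd}$. There is a matrix $\Gamma=\Gamma(U,\tilde U)$ with singular values in $[1/3,3]$ and an estimator $\hat x=\hat x(\tilde U,y)$ such that*

$$
\frac{\|U-\tilde U\Gamma\|_F}{\sqrt{nd}}\le2\epsilon+o(1),\qquad
\frac{\mathsf E|\hat x-\Gamma x|^2}d\le Cf(a,\sigma+\epsilon)+o(1).
$$

*If $\tilde U=U$, then $\Gamma=(1+o(1))\mathbf I$.*

*Proof:* Alignment gives $\epsilon\le\eta_0+o(1)$. By (R2), $\Gamma_0=\tilde U^+U$ has norm at most $11/9$, and only $o(d)$ of its singular values are below $1/2$. Raise these to $1/2$ to obtain $\Gamma_1$, so that $\|\Gamma_1-\Gamma_0\|_F=o(\sqrt d)$. Set

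$$
\nu=\|\tilde U\Gamma_1\|_F/\sqrt{nd}=\sqrt{1-\epsilon^2}+o(1),\qquad\Gamma=\Gamma_1/\nu.
$$

This matrix has the stated properties. Define $\hat x=\sqrt d\,\hat v$, where $\hat v$ minimizes

$$
\sum_i\big[\varphi(\tilde u_i\cdot v')-y_i\,\tilde u_i\cdot v'\big]\quad\text{subject to}\quad\big||\tilde Uv'|^2/n-1\big|\le d^{-1/4}.
$$

Let $v=\Gamma x/\sqrt d$ and $h=\hat v-v$. The variable $|\tilde Uv|^2/n$ has mean one and variance $O(1/d)$, so $v$ is feasible w.h.p. The density of $v$ is at most $9^d$ times that of $\mathcal N(0,9\mathbf I/d)$. By (R4), the conclusion of Lemma 2 holds w.h.p. for $\tilde U$ at $v$. The exceptional events contribute $o(1)$ to $\mathsf E|h|^2$, and we exclude them. Optimality gives

$$
D:=D_{\tilde U}(\hat v,v)\le\Big\langle\frac1n\tilde U^T\big(y-q(\tilde Uv)\big),\,h\Big\rangle. \tag{10}
$$

We first bound $D$ below. Write $\hat v=tv+h_\perp$. Feasibility of both vectors implies $||t|-1|\le C|h_\perp|+o(1)$. If $t\ge0$, then $|h|\le C|h_\perp|+o(1)$. If $t<0$, then $|\hat v+v|\le C|h_\perp|+o(1)$. Since $D_{\tilde U}(\cdot,v)$ is $C$-Lipschitz and $D_{\tilde U}(-v,v)\ge c$, the latter case forces $D\ge c/2$ or $|h_\perp|\ge c'$. In both cases, Lemma 2 shows for large $a_0$ and $d$ that

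$$
|h|\le C\Delta/a\qquad\text{or}\qquad D\ge c|h|^2. \tag{11}
$$

For the right side of (10), apply Lemma 3 and use $\tilde U^TU=\tilde U^T\tilde U\Gamma_0$. Up to an error that is $o(1)$ in $L^2$,

$$
\frac1n\tilde U^T\big(y-q(\tilde Uv)\big)=\frac1n\tilde U^T\Lambda\tilde Uv+\frac1n\tilde U^T\xi,\qquad\Lambda=\nu\mu(1)\mathbf I-\Lambda_2.
$$

Because $\mu$ is Lipschitz, $|\Lambda_{ii}|\le C\epsilon+C|u_i-u_i'|/\sqrt d+o(1)$. Thus $\|\Lambda\|_F^2/n\le C\epsilon^2+o(1)$, and $\lambda=\mathrm{tr}\,\Lambda/n$ satisfies $|\lambda|\le C\eta_0+o(1)$. Applying (R3) to $\Lambda-\lambda\mathbf I$, we obtain

$$
\frac1n\tilde U^T\big(y-q(\tilde Uv)\big)=\frac\lambda n\tilde U^T\tilde Uv+\zeta,\qquad
\mathsf E|\zeta|^2\le\frac{C(\sigma+\epsilon)(\sigma+\epsilon+\Delta)}a+o(1).
$$

Feasibility gives $\langle\tilde Uv,\tilde Uh\rangle/n=-|\tilde Uh|^2/2n+o(1)$. Hence $D\le C\eta_0|h|^2+|\zeta||h|+o(1)$. Choose $\eta_0$ so that $C\eta_0\le c/2$, with $c$ as in (11). Then $|h|^2\le C\Delta^2/a^2+C|\zeta|^2+o(1)$, which proves the lemma. ∎

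### E. Alignment of Posterior Samples

We use a theorem of Cheng and Singer [12], in the form given in [13, Thm. 1.1 and Prop. 1.2]. Let $v_1,\dots,v_l$ be independent standard Gaussian vectors in $\mathbb R^d$, with $l/d\to\varrho\in(0,\infty)$. Let $\phi$ and $\phi_d$ be the densities of $\xi\sim\mathcal N(0,1)$ and $v_1\cdot v_2/\sqrt d$. Suppose that

$$
\mathsf Ek(\xi)=\mathsf E\xi k(\xi)=0,\qquad\mathsf Ek(\xi)^2<\infty,\qquad\int k^2|\phi_d-\phi|\to0.
$$

Then the empirical spectral distribution of the matrix $\big(d^{-1/2}k(v_i\cdot v_j/\sqrt d)1_{i\ne j}\big)$ converges almost surely to the semicircle law of radius $2\sqrt{\varrho\,\mathsf Ek(\xi)^2}$. The last hypothesis holds for every $k$ of linear growth, by Scheffé's lemma applied to $(1+z^2)\phi_d(z)$.

**Lemma 5.** *Let $(U,X,W)$ and $(\tilde U,\tilde X,\tilde W)$ be coupled copies of (9) with the same $n\times T$ output. Suppose that $n/d\to a\ge a_0$ and $T/d\to b\ge a_0$. Then $(U,\tilde U)$ and $(X^T,\tilde X^T)$ are aligned w.h.p.*

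*Proof:* Write $Y=\mu(1)UX/\sqrt d+R$. Then $R=k(UX/\sqrt d)+R_1$, where

$$
k(z)=\kappa\,\mathsf E_wq(z+\sigma w)-\mu(1)z.
$$

Given $(U,X)$, the entries of $R_1$ are independent, centered, and bounded. Thus $\|R_1\|\le C\sqrt{n+T}$ w.h.p.

The function $k$ satisfies the hypotheses above, with $\mathsf Ek(\xi)^2\le C$. The matrix $k(UX/\sqrt d)$ is a block of the kernel matrix formed from the rows of $U$ and the columns of $X$. W.h.p., therefore, all but $o(d)$ singular values of $R$ are at most $C\sqrt{n+T}$. The same holds for $\tilde R$. Equality of the outputs gives

$$
(\mathbf I-P_{\tilde U})U=\frac{\sqrt d}{\mu(1)}(\mathbf I-P_{\tilde U})(\tilde R-R)X^+.
$$

All but $o(d)$ singular values of this matrix are at most $C\sqrt{n(1/a+1/b)}$, which is below $\eta_0\sqrt n$ for large $a_0$. Transposition gives the second claim. ∎

## Appendix C: Proof of the Upper Bounds

We work in (9) with $a=\alpha/2$, $b=\beta_{\sf d}/2$, and $p=\beta_{\sf t}/2$. We prove the channel bound for $p\ge2a_0$ and take $\beta_0=8a_0$. As in [6], the payload determines the channel up to a $d\times d$ matrix, and the pilots then determine that matrix.

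A *posterior sample* is a conditionally independent copy of the unknowns given specified observations. It has the same marginal law as the truth and reproduces those observations. For any function of the unknowns, its mean squared distance from the truth is twice the minimum MSE.

Randomized estimators cannot improve on the posterior mean. Events of vanishing probability cost $o(1)$ in normalized MSE, because an estimate can be projected onto a ball that contains the truth w.h.p. We omit these terms below. We also use $\mathsf Ef(a,\sigma+\epsilon)\le f(a,\sigma+\sqrt{\mathsf E\epsilon^2})$.

For regular $U$ and any $n\times d$ matrix $U'$ of rank $d$,

$$
\|P_U-P_{U'}\|_F^2=2\|(\mathbf I-P_{U'})P_U\|_F^2\asymp\frac1n\min_\Theta\|U-U'\Theta\|_F^2. \tag{12}
$$

Rank-deficient estimates can be perturbed slightly before (12) is applied.

### A. Pilots Alone

Apply Lemma 4 to each row of $U$, with both matrices equal to $X_{\sf t}^T$. For $p\ge a_0$, this gives

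$$
\mathsf{mse}(H)\le Cf(p,\sigma). \tag{13}
$$

If $a<3a_0$, then $f(p,\sigma)\le Cf(ap,\sigma)$. If $b<3a_0$, then $f(p,\sigma)\le Cf(b,\sigma+\Delta/a)$. In either case, (13) proves the upper bound in (4). In Parts B and C, we may thus assume that the system has $a,b\ge3a_0$.

### B. Learning the Subspace

Reserve the first $\lceil a_0d\rceil$ pilots. Given these pilots, their outputs, and the data outputs, consider the minimum MSEs of $P_U$ and $P_{X_{\sf d}^T}$ in squared Frobenius norm, divided by $d$. Let $e_U(a,b)^2$ and $e_X(a,b)^2$ be their upper limits, maximized over dimension sequences with the given ratios.

*Initialization.* For all $a,b\ge a_0$,

$$
e_U(a,b),\ e_X(a,b)\le C(\sigma+\Delta). \tag{14}
$$

The first bound follows from (12) and (13). For the second, draw a posterior sample $\tilde U$ using only the reserved pilots. It is aligned with $U$ by Lemma 5, and $\mathsf E\epsilon^2\le C(\sigma+\Delta)^2$ by (13). Lemma 4 estimates $\Gamma X_{\sf d}$ with per-entry MSE at most $C(\sigma+\Delta)^2$. Since $\|\Gamma^{-1}\|\le3$, (12) gives the claim.

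*Recursion.* We alternate between the two factors using fresh samples, as in analyses of alternating minimization [14]. For $a,b\ge3a_0$, we claim that

$$
\begin{aligned}
e_U(a,b)^2&\le C_1f\big(b,\sigma+e_X(a/3,b)\big),\\
e_X(a,b)^2&\le C_1f\big(a,\sigma+e_U(a,b/3)\big).
\end{aligned} \tag{15}
$$

Split the antennas into three nearly equal groups, indicated by subscripts. Draw a posterior sample $\tilde X_{\sf d}$ using only group 1. By Lemma 5, $(X_{\sf d}^T,\tilde X_{\sf d}^T)$ is aligned w.h.p., and (12) gives $\mathsf E\epsilon^2\le Ce_X(a/3,b)^2$.

The rows in groups 2 and 3, and their noises, are independent of this pair. Lemma 4 therefore estimates $U_{23}\Gamma^T$ with per-entry MSE at most $CF$, where $F=f(b,\sigma+e_X(a/3,b))$. By (12), $P_{U_{23}}$ can be estimated with squared error $CdF$. The same is true of $P_{U_{13}}$.

To combine these estimates, let $U'$ be a posterior sample using all three groups. By (12), there are random matrices $\Theta_1,\Theta_2$ with

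$$
\mathsf E\|U_{23}-U'_{23}\Theta_1\|_F^2+\mathsf E\|U_{13}-U'_{13}\Theta_2\|_F^2\le CndF.
$$

The common group gives $\mathsf E\|U_3'(\Theta_1-\Theta_2)\|_F^2\le CndF$. Property (R2) for $U_3'$ and $U_1'$ then gives $\mathsf E\|U-U'\Theta_1\|_F^2\le CndF$. Another application of (12) proves the first line of (15). Splitting the data columns instead proves the second.

*Solving the recursion.* Put $S=\sigma+\Delta/a+\Delta/b$ and $a_1=\max\{3a_0,32C_1\}$. We show that $e_U,e_X\le MS$ for all $a,b\ge a_0$ and a universal $M$.

If $\min\{a,b\}<a_1$, this follows from (14). Otherwise, induction on $\lfloor\log_3(ab)\rfloor$ and (15) give

$$
e_U^2\le C_1f(b,4MS)\le C_1(1+4M+16M^2/b)S^2\le M^2S^2
$$

for large $M$. The bound for $e_X$ is symmetric. Using (15) once more, we conclude for $a,b\ge3a_0$ that

$$
e_U(a,b)^2\le Cf(b,S)\le Cf(b,\sigma+\Delta/a). \tag{16}
$$

### C. Calibration by Pilots

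Fix $a,b$, and abbreviate $e=e_U(a,b)$. Let $m(p)^2$ be the upper limit of the per-entry minimum MSE of $U$ at total pilot ratio $p$, again maximized over dimension sequences. It is nonincreasing in $p$.

*Initialization.* Draw $\tilde U$ from the posterior given the data outputs and the reserved pilot block. Let $X'$ consist of about $a_0d$ further pilots. Treating its columns as unknown, Lemmas 4 and 5 produce an estimate $\hat X'$ of $\Gamma X'$ with per-entry MSE at most $Cf(a,\sigma+e)$.

Set $\hat\Gamma=\hat X'X'^+$. By (R2) for $X'^T$, we have $\mathsf E\|\hat\Gamma-\Gamma\|_F^2\le Cd\,f(a,\sigma+e)$. The estimate $\tilde U\hat\Gamma$ therefore gives

$$
m(2a_0)^2\le C\big(e^2+f(a,\sigma+e)\big)\le C\big(e^2+f(a,\sigma)\big). \tag{17}
$$

*Doubling the pilots.* Let $p\ge2a_0$, and let $\tilde U$ be a posterior sample for the system with pilot ratio $p$. Take $T'\sim pd$ fresh pilots $X'$ with outputs $Y'$. Define

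$$
\hat U=\tilde U+\frac{\sqrt d}{\mu(1)}P_{\tilde U}\big(Y'-q(\tilde UX'/\sqrt d)\big)X'^+.
$$

This is a projected form of the correction step in binary iterative hard thresholding [15]. Apply Lemma 3 with $\Gamma=\mathbf I$ to each fresh pilot, and collect the residuals in a matrix $\Xi$. Up to an error of Frobenius norm $o(\sqrt{nd})$,

$$
\hat U-U=-(\mathbf I-P_{\tilde U})U+\frac{\sqrt d}{\mu(1)}P_{\tilde U}\Xi X'^+.
$$

By (12), the first term has per-entry mean square at most $Ce^2$.

Given $(U,\tilde U)$, the matrices $\xi_tx_t^T$ are independent and centered. Also, $|x_t|^2\le2d$ outside an exponentially unlikely event. With $s=\sigma+m(p)$, Lemma 3 gives

$$
\mathsf E\|\tilde U^T\Xi X'^T\|_F^2=\sum_t\mathsf E\big[|\tilde U^T\xi_t|^2|x_t|^2\big]\le CT'nd^2\big(s(s+\Delta)+o(1)\big).
$$

By (R2), $\|P_{\tilde U}\Xi X'^+\|_F^2\le C\|\tilde U^T\Xi X'^T\|_F^2/(nT'^2)$. Therefore

$$
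m(2p)^2\le C_2\Big(e^2+\frac{(\sigma+m(p))(\sigma+m(p)+\Delta)}{ap}\Big). \tag{18}
$$

*Solving the recursion.* Put $R(p)^2=e^2+f(ap,\sigma)$ and $p_1=\max\{2a_0,16C_2\}$. By (17), there is a universal $M$ such that $m(p)\le MR(p)$ for $2a_0\le p\le2p_1$. If this inequality holds at some $p\ge p_1$, then (18) and $R(p)\le2R(2p)$ give

$$
m(2p)^2\le4C_2(3+M+2M^2/p)R(2p)^2\le M^2R(2p)^2,
$$

provided that $M$ is large enough. It therefore holds for all $p\ge2a_0$. Together with (16), this yields

$$
\mathsf{mse}(H)\le C\big(f(b,\sigma+\Delta/a)+f(ap,\sigma)\big).
$$

Taking the smaller of this bound and (13) proves the upper bound in (4). ∎

### D. Estimating the Data

Assume the hypotheses of Proposition 2 and fix a data column $x$. Draw $\tilde U$ from the posterior given the other data outputs and the first half of the pilot block. Lemma 5, applied to that half, shows that $(U,\tilde U)$ is aligned w.h.p. The channel bound just proved gives

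$$
\mathsf E\epsilon^2\le C(\sigma+\Delta/\alpha+\Delta/\beta)^2.
$$

Let $F=f(\alpha,\sigma+\Delta/\beta)$, and let $X'$ be the remaining pilots. Lemma 4 gives estimates $\hat x$ of $\Gamma x$ and $\hat X'$ of $\Gamma X'$, both with per-entry MSE at most $CF$.

Let $\Theta$ minimize $\|\Theta\hat X'-X'\|_F$ subject to $\|\Theta\|\le3$. Since $\Gamma^{-1}$ is feasible,

$$
\|(\Theta\Gamma-\mathbf I)X'\|_F\le6\|\hat X'-\Gamma X'\|_F.
$$

By (R2), $\mathsf E\|\Theta\Gamma-\mathbf I\|_F^2\le CdF$. The column $x$ is independent of $(\Theta,\Gamma)$, so

$$
\mathsf E|\Theta\hat x-x|^2\le18\,\mathsf E|\hat x-\Gamma x|^2+2\,\mathsf E\|\Theta\Gamma-\mathbf I\|_F^2\le CdF.
$$

This proves the upper bound in (5). ∎

## References

[1] C.-K. Wen, C.-J. Wang, S. Jin, K.-K. Wong, and P. Ting, "Bayes-optimal joint channel-and-data estimation for massive MIMO with low-precision ADCs," arXiv:1507.07766, 2015.

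[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, vol. 116, 2019.

[3] P. M. Long, "An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution," *Inf. Process. Lett.*, vol. 87, 2003.

[4] F. Kuchelmeister and S. van de Geer, "Finite sample rates for logistic regression with small noise or few samples," preprint, 2023.

[5] D. Hsu and A. Mazumdar, "On the sample complexity of parameter estimation in logistic regression with normal design," in *Proc. COLT*, 2024, arXiv:2307.04191.

[6] A. K. Jagannatham and B. D. Rao, "Whitening-rotation-based semi-blind MIMO channel estimation," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[7] S. Dirksen, W. Li, and J. Maly, "Subspace and DOA estimation under coarse quantization," arXiv:2502.17037, 2025.

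[8] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022, arXiv:2110.08775.

[9] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[10] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[11] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

[12] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, vol. 2, 2013.

[13] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probab. Theory Related Fields*, vol. 173, 2019, arXiv:1507.05343.

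[14] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," in *Proc. STOC*, 2013.

[15] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *J. ACM*, vol. 71, 2024.
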